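\documentclass[11pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newcommand{\X}{\mathcal X}
\newcommand{\cP}{\mathcal P}
\newcommand{\cF}{\mathcal F}
\newcommand{\EE}{\mathbb E}

\begin{document}
\title{Error Exponents of Kernel Robust Hypothesis Testing Under a Kernel Evaluation Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust hypothesis testing between two disjoint maximum mean discrepancy (MMD) balls of radius $\theta$ is considered, for a continuous kernel with values in $[0,K]$ on a compact alphabet. The test may inspect its $n$ samples only through kernel evaluations, of which it is allowed $bn$. All other computation is free. Let $\delta=K/(\theta^2b)$. For sufficiently small $\delta$ and $\theta^2/K$, the worst-case loss of error exponent caused by this budget is determined up to absolute constants. In the Bayesian setting, the loss is of order $\delta^2$, whether or not the evaluations are chosen adaptively. In the Neyman-Pearson setting, it is of order $\delta^2$ for adaptive tests and of order $\min\{\delta,\delta^2\log(K/\theta^2)\}$ for nonadaptive tests. The guarantees of the proposed tests do not depend on the dimension, the number of training samples or the spectrum of the kernel. The matching lower bounds on the loss hold for the Gaussian and Laplacian kernels, on finite alphabets whose dimension grows with $b$, and for every training sample size $m\ge 2K/\theta^2$.
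\end{abstract}

\section{Introduction}
In robust hypothesis testing, each hypothesis is a set of distributions, and a test is judged by its worst-case errors. The sets have been defined by contamination \cite{huber}, relative entropy \cite{levy}, moments \cite{pandit} and the Wasserstein distance \cite{gao}. In \cite{sunzou}, Sun and Zou used balls in the maximum mean discrepancy (MMD) \cite{gretton}, centered at the empirical distributions of $m$ training samples. Extending a result for simple hypotheses \cite{zhuchen}, they gave a test that attains the optimal Neyman-Pearson exponent with $\mathcal O(m^2+n^2)$ kernel evaluations, where $n$ is the number of test samples. In the Bayesian setting, they gave an exponentially consistent test with the same cost. In this paper, we ask how far this cost can be lowered, and how much of the exponent must be given up in return.

Cheaper kernel tests are well studied for the one-sample and two-sample problems. They include linear-time and block statistics \cite{gretton,zaremba}, incomplete U-statistics \cite{schrab} and Nystr\"om approximations \cite{chatalic}. Their trade-offs have been measured by separation rates \cite{schrab,chatalic}, by high-dimensional power \cite{ramdas} and by approximate Bahadur slopes \cite{jitkrittum}. Other methods gain speed by working with the coordinates of the samples \cite{choikim,choi}. These works do not treat worst-case exponents over uncertainty sets.

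Lower bounds on the number of kernel evaluations were proved in \cite{cesa} for supervised learning and in \cite{fernandez} for ridge regression and clustering. We adopt their cost model. We also use their basic mechanism: among many nearly orthogonal symbols, many evaluations are needed to locate a sample. Robust testing raises an additional difficulty. The test knows both uncertainty sets, so the information hidden from it must belong to the likelihood ratio of their least favorable pair. This information must also be invisible from the training samples, since the budget may far exceed $m$.

\subsection{Main Contributions}
Suppose the kernel is continuous with values in $[0,K]$, the alphabet is compact, and the test is allowed $bn$ kernel evaluations. Put
\begin{equation}\label{eq:delta}
\delta=\frac{K}{\theta^2b},\qquad \ell=\log\frac{2K}{\theta^2}.
\end{equation}
When $\delta$ and $\theta^2/K$ are below absolute constants, we show that the loss in exponent of the best such test, maximized over all instances with the given $K$ and $\theta$, has the following order.
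\begin{center}
\begin{tabular}{l|cc}
 & adaptive evaluations & nonadaptive evaluations\\\hline
Bayesian & $\delta^2$ & $\delta^2$\\
Neyman-Pearson & $\delta^2$ & $\min\{\delta,\ell\delta^2\}$
\end{tabular}
\end{center}
The radius recommended in \cite{sunzou} is $\theta=\sqrt{2K/m}\,(1+\sqrt{\log(1/\gamma)})$ for confidence level $1-\gamma$, and our lower bounds cover this choice. Hence, for fixed $\gamma$, large $m$ and small $\epsilon$, order $m/\sqrt\epsilon$ evaluations per sample are sufficient, and in the worst case necessary, to come within $\epsilon$ of either optimal exponent.

Our tests start from a pair of dual functions. Duality of this kind is known for convex hypotheses \cite{gjn}, moment classes \cite{pandit} and MMD balls \cite{kdro}. We estimate the dual functions by combining a Nystr\"om approximation \cite{williams,fine} with random sampling of its residual, in the spirit of Hutch++ for trace estimation \cite{hutch}. This gives a pointwise error of order $\delta$. The main step is to turn these estimates into scores whose effect on the exponent is of second order, even where the dual functions are close to zero. The lower bounds rest on a construction of Euclidean point sets for which a prescribed pair of distributions is exactly least favorable.

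Only evaluations that involve a test sample are charged. In particular, we do not bound the offline cost of finding the dual functions and the Nystr\"om points, which do not depend on $n$. The lower bounds do not apply to algorithms that read the coordinates of the samples. Constants are not optimized.

\subsection{Paper Organization}
Section \ref{sec:model} defines the model. Sections \ref{sec:bayes} and \ref{sec:np} treat the Bayesian and the Neyman-Pearson settings, and Section \ref{sec:con} concludes. The longer proofs, including the construction of the hard instances, are in the appendices.

\section{Preliminaries and Problem Formulation}\label{sec:model}
Let $\X\subset\mathbb R^d$ be compact, and let $\cP$ be the set of probability measures on $\X$ with the weak topology. Logarithms are natural, and $D(\cdot\|\cdot)$ is relative entropy. We write $E_P$ for expectation under $P$, and $\EE$ for expectation over the internal randomness of an algorithm.

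\subsection{MMD Uncertainty Sets}
Let $k$ be a continuous positive semidefinite kernel with $0\le k\le K$. In its reproducing kernel Hilbert space, put $k_x=k(x,\cdot)$ and $\mu_P=\int k_x\,dP(x)$. Let $Q_0,Q_1$ be empirical distributions of $m$ points each, let $\theta>0$, and define
\[
\cP_l=\{P\in\cP:\|\mu_P-\mu_{Q_l}\|\le\theta\},\qquad l=0,1.
\]
The map $P\mapsto\mu_P$ is continuous, so these convex sets are compact. As in \cite{sunzou}, we assume that they are disjoint, that is, $\Delta=\|\mu_{Q_0}-\mu_{Q_1}\|>2\theta$. Since $\Delta^2\le2K$, we have $\ell>1$ and $\Delta/\theta\le e^\ell$. We call $(\X,k,Q_0,Q_1,\theta)$ an \emph{instance}.

The lower bounds use the radial basis function (RBF) kernel $\exp(-\|x-y\|_2^\rho)$ with $0<\rho\le2$, for which $K=1$. It is Laplacian for $\rho=1$ and Gaussian for $\rho=2$. Other bandwidths are obtained by rescaling $\X$.

\subsection{Problem Setup}
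The samples $x_1,\dots,x_n$ are i.i.d.\ from a member of $\cP_0$ under $H_0$, and from a member of $\cP_1$ under $H_1$.

\begin{definition}
A test has \emph{budget} $b\in\mathbb N$ if it accesses the samples only by requesting values $k(x_i,x_j)$ or $k(x_i,y)$ with $y\in\X$, and never makes more than $bn$ requests. It knows the instance, may randomize, and may choose each request using earlier answers. It is \emph{nonadaptive} if it chooses all requests before seeing any answer.
\end{definition}

For a test $\phi$, let $P_F(\phi)$ be the supremum over $\cP_0$ of the probability of deciding $H_1$. Let $P_M(\phi)$ be the supremum over $\cP_1$ of the probability of deciding $H_0$. Put $I_l(P)=\min_{R\in\cP_l}D(P\|R)$.

\textit{1) Bayesian Setting.} With the infimum taken over tests of budget $b$, define
\[
e_B(b)=\limsup_{n\to\infty}-\frac1n\log\inf_\phi\frac{P_F(\phi)+P_M(\phi)}2,\qquad
C^*=\min_{P\in\cP}\max\{I_0(P),I_1(P)\}.
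\]

\textit{2) Neyman-Pearson Setting.} For a fixed $\alpha\in(0,1)$, define similarly
\[
e_N(b)=\limsup_{n\to\infty}-\frac1n\log\inf_{\phi:P_F(\phi)\le\alpha}P_M(\phi),\qquad
D^*=\min_{P_0\in\cP_0,P_1\in\cP_1}D(P_0\|P_1).
\]
Let $e_N^{\rm na}(b)$ be the same quantity for nonadaptive tests. No constant below depends on $\alpha$.

By the usual change of measure (Lemma \ref{lem:change}), no test, with or without a budget, has a Bayesian exponent above $C^*$ or a Neyman-Pearson exponent above $D^*$. Our tests approach both values as $b\to\infty$. Their guarantees also hold with $\liminf$ in place of $\limsup$. Each converse uses one fixed pair of distributions, so it remains valid if the worst case is taken after the limit, as in \cite{sunzou}.

\section{Testing with a Budget Under the Bayesian Setting}\label{sec:bayes}
In this section, we construct a nonadaptive test that loses $\mathcal O(\delta^2)$, and then show that this order cannot be improved.

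\subsection{Dual Functions}
Let $\cF_l$ consist of the \emph{nonnegative} functions on $\X$ of the form
\begin{equation}\label{eq:F}
F(x)=1-t+\frac t{\theta^2}\langle k_x-\mu_{Q_l},\mu_R-\mu_{Q_l}\rangle,\qquad t\in[0,1],\ R\in\cP_l.
\end{equation}
Such a function has $E_{Q_l}[F]=1-t$, and $E_P[F]\le1$ for all $P\in\cP_l$ by the Cauchy-Schwarz inequality. Up to an additive constant, it equals $\int k(x,y)\,d\nu(y)$ for a signed measure with total variation norm $\|\nu\|\le2t/\theta^2$. For $s\in[0,1]$, let
\[
C_s=\min_{P\in\cP}\{(1-s)I_0(P)+sI_1(P)\}\ge0.
\]

\begin{lemma}\label{lem:dual}
1) $C^*=C_s$ for some $s\in(0,1)$, and $C_s/s\to D^*$ as $s\downarrow0$.

2) For each $s\in(0,1)$, there are $F_0\in\cF_0$ and $F_1\in\cF_1$ with
\begin{equation}\label{eq:prod}
F_0(x)^{1-s}F_1(x)^s\ge e^{C_s}\qquad\text{for all }x\in\X.
\end{equation}
Moreover, $t_0=1-E_{Q_0}[F_0]$ is at most $s\ell/(1-s)$, and $E_P[\log F_1]\ge C_s/s$ for all $P\in\cP_0$.
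\end{lemma}
\begin{proof}
See Appendix \ref{app:dual}.
\end{proof}

\subsection{Estimation from Few Kernel Evaluations}
Plain sampling estimates a kernel mean from $r$ evaluations with variance of order $1/r$. The next lemma achieves $1/r^2$ at every point.

\begin{lemma}\label{lem:est}
Let $f(x)=f_0+\int k(x,y)\,d\nu(y)$ with $f_0\in\mathbb R$ and $\|\nu\|\le V$. Let $r\in\mathbb N$ and $\sigma=KV/r$. There is a bounded randomized estimate $\hat f(x)$, using at most $2r$ nonadaptive evaluations of $k(x,\cdot)$, such that for every $x$ the error $\xi=\hat f(x)-f(x)$ satisfies
\[
\EE\xi=0,\qquad\EE\xi^2\le\sigma^2,\qquad\EE e^{u\xi}\le e^{u^2\sigma^2}\ \text{ for }|u|\le1/(2\sigma).
\]
\end{lemma}
\begin{proof}
Assume $\nu\ne0$ and let $M=|\nu|/\|\nu\|$. Given a set of landmarks $z\in\X$, let $\Pi$ be the projection onto the span of the $k_z$. Put $k_\perp(x,y)=\langle(I-\Pi)k_x,(I-\Pi)k_y\rangle$, so that $|k_\perp|\le K$.

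Start with no landmarks. While some $z$ has $\int k_\perp(z,y)^2dM(y)>K^2/r$, add it. This lowers $\int k_\perp(y,y)\,dM(y)$ by
\[
\frac{\int k_\perp(z,y)^2\,dM(y)}{k_\perp(z,z)}>\frac Kr.
\]
The process therefore stops with fewer than $r$ landmarks, and then $\int k_\perp(x,y)^2dM(y)\le K^2/r$ for all $x$.

Draw $Y_1,\dots,Y_r$ independently from $M$ and set
\[
\hat f(x)=f_0+\int\langle\Pi k_x,k_y\rangle\,d\nu(y)+\frac{\|\nu\|}r\sum_{j=1}^r\frac{d\nu}{d|\nu|}(Y_j)\,k_\perp(x,Y_j).
\]
The evaluations at the landmarks determine $\Pi k_x$, and each summand needs one more evaluation. The estimate is unbiased, with variance at most $(V^2/r)(K^2/r)=\sigma^2$. The error is a sum of $r$ independent centered terms bounded by $2\sigma$, so the last claim follows from $e^v\le1+v+v^2$ for $v\le1$.
\end{proof}

Before taking logarithms, the estimates must be made positive.

\begin{lemma}\label{lem:floor}
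Let $\hat F$ have mean $F>0$ and variance at most $v>0$. For $\varphi>0$, put $U=\max\{\hat F,\varphi\}+v/\varphi$. Then $\EE[F/U]\le1$, and hence $\EE\log U\ge\log F$. Moreover,
\[
\EE U\le F+\frac v\varphi+\begin{cases}v/(4\varphi),&\text{if }F\ge2\varphi,\\ \varphi+\sqrt v,&\text{always.}\end{cases}
\]
In particular, $\varphi=\sqrt v$ gives $\EE U\le F+3\sqrt v$.
\end{lemma}
\begin{proof}
The first claim is trivial if $F\le\varphi$. Otherwise put $G=F+v/\varphi$. Then $\EE U\ge G$ and $|U-G|\le|\hat F-F|$. The identity $1/U=1/G-(U-G)/G^2+(U-G)^2/(G^2U)$ gives
\[
\EE\frac1U\le\frac{F+2v/\varphi}{(F+v/\varphi)^2}\le\frac1F.
\]
Next, $\EE U=F+v/\varphi+\EE(\varphi-\hat F)_+$. The variable $(\varphi-\hat F)_+$ is always at most $\varphi+|\hat F-F|$. If $F\ge2\varphi$, it is at most $(|\hat F-F|-\varphi)_+\le(\hat F-F)^2/(4\varphi)$.
\end{proof}

\subsection{A Nonadaptive Robust Test}
Lemma \ref{lem:floor} alone leaves a first-order bias where $F_1$ is small. The following proposition reduces this bias by using both dual functions.

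\begin{proposition}\label{prop:score}
Let $s\in(0,1/2]$, let $F_0,F_1,t_0$ be as in Lemma \ref{lem:dual}, and let $w>0$ satisfy $wt_0\le1$. For $r\in\mathbb N$, put
\[
\sigma=\frac{4K}{\theta^2r},\qquad L=\frac1{\min\{sw,1-s\}},\qquad\eta=\min\{3\sigma,6L\sigma^2\}.
\]
There is a randomized score $Z(x)$, using at most $2r$ nonadaptive evaluations, such that for all $x$,
\[
\EE e^{C_s-sZ(x)}\le F_0(x),\qquad\EE e^{C_s+(1-s)Z(x)}\le F_1(x)+\eta.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:score}.
\end{proof}

Let $\phi_\tau$ compute the scores with independent randomness and decide $H_1$ when $\sum_iZ(x_i)\le n\tau$. Markov's inequality gives
\begin{equation}\label{eq:markov}
P_F(\phi_\tau)\le e^{-n(C_s-s\tau)},\qquad P_M(\phi_\tau)\le e^{-n(C_s+(1-s)\tau-\eta)}.
\end{equation}

\begin{theorem}\label{thm:bayes}
For every instance, every $b\ge2$ and every $n$, there is a nonadaptive test $\phi$ of budget $b$ with
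\[
\max\{P_F(\phi),P_M(\phi)\}\le\exp\big(-n(C^*-864\,\delta^2)\big).
\]
\end{theorem}
\begin{proof}
Choose $s$ with $C_s=C^*$. After exchanging the hypotheses if necessary, $s\le1/2$. Take $w=1$ and $r=\lfloor b/2\rfloor$, so that $L=1/s$ and $\sigma\le12\delta$. For $\tau=\eta$, both exponents in \eqref{eq:markov} equal $C^*-s\eta\ge C^*-6\sigma^2$.
\end{proof}

\subsection{A Matching Converse}
\begin{theorem}\label{thm:bayesconv}
Fix $\rho\in(0,2]$. There are $c,\theta_0>0$, depending only on $\rho$, with the following property. For all $\theta\le\theta_0$, $m\ge2/\theta^2$ and $b\ge1/\theta^2$, there is an instance with the RBF kernel on a finite set $\X\subset\mathbb R^{640b+2m}$ for which
\[
e_B(b)\le C^*-c\,\delta^2.
\]
\end{theorem}
\begin{proof}[Proof sketch]
Each sample carries an index that is uniform on $N=128b$ values, and some samples also carry a sign. A kernel value depends on a sign only when the two indices agree, so most signs stay hidden. We choose the geometry so that the sign changes the log-likelihood ratio of the least favorable pair by order $1/(\theta^2N)$. The hidden signs then account for order $\delta^2$ of the exponent. The full proof is in Appendix \ref{app:conv}.
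\end{proof}

The dimension has to grow with $b$. Indeed, $d+1$ evaluations of an RBF kernel determine a point of $\X\subset\mathbb R^d$, so nothing is lost once $b>d$.

With threshold zero, the direct test of \cite{sunzou} needs only $2m$ evaluations per sample, because the terms $k(x_i,x_j)$ cancel. At the recommended radius and for large $m$, Theorem \ref{thm:bayesconv} shows that every test with that budget can lose an amount that does not vanish as $m$ grows.

\section{Testing with a Budget Under the Neyman-Pearson Setting}\label{sec:np}
In this section, we first bound the achievable exponents from above and then give matching tests. Here adaptivity changes the order of the loss.

\subsection{Upper Bounds on the Error Exponent}
\begin{theorem}\label{thm:npconv}
Fix $\rho\in(0,2]$. There are $c,\theta_0>0$, depending only on $\rho$, with the following property. For all $\theta\le\theta_0$, $m\ge2/\theta^2$ and $b\ge1/\theta^2$, each of the following holds for some instance with the RBF kernel on a finite set $\X\subset\mathbb R^{640b+2m}$:

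1) $e_N(b)\le D^*-c\,\delta^2$;

2) $e_N^{\rm na}(b)\le D^*-c\min\{\delta,\ell\delta^2\}$.
\end{theorem}
\begin{proof}
See Appendix \ref{app:conv}.
\end{proof}

In the instance for part 2), the samples that carry signs are rare under the least favorable null distribution, and a nonadaptive test cannot concentrate its budget on them. This part applies to every decision rule built on block statistics, incomplete U-statistics or uniformly sampled Nystr\"om landmarks for the given kernel.

\subsection{Order-Optimal Robust Tests}
\begin{theorem}\label{thm:np}
There is an absolute constant $C$ such that, for every instance:

1) if $\delta\le1/2880$, then $e_N(b)\ge D^*-C\delta^2$;

2) if $b\ge2$, then $e_N^{\rm na}(b)\ge D^*-864\min\{\delta,\ell\delta^2\}$.
\end{theorem}
\begin{proof}
For part 2), fix $s\in(0,1/2]$ and apply Proposition \ref{prop:score} with $r=\lfloor b/2\rfloor$ and $w=(1-s)/(s\ell)$. Lemma \ref{lem:dual} gives $wt_0\le1$, and $L=\ell/(1-s)$. Take $\tau=C_s/s+(\log\alpha)/(ns)$. By \eqref{eq:markov}, the test has level $\alpha$ and exponent at least $C_s/s-\eta$. Now let $s\downarrow0$ and use $\sigma\le12\delta$.

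Part 1) is proved in Appendix \ref{app:adaptive}.
\end{proof}

The adaptive test spends more evaluations on samples where $F_1$ is small. For some null distributions such samples are so frequent that the budget runs out. For these distributions, however, adding a constant to $F_1$ raises the mean log-score by enough to pay for a crude estimate. The test therefore computes a crude and a refined score, and decides $H_0$ if either sum is large.

\section{Conclusion}\label{sec:con}
In this paper, we determined the worst-case loss of exponent under a budget of $b$ kernel evaluations per sample, for small $\delta=K/(\theta^2b)$ and small $\theta^2/K$. The loss is of order $\delta^2$ in both settings. This order is attained nonadaptively in the Bayesian setting, and requires adaptivity in the Neyman-Pearson setting. The sharp constants remain open, as does the trade-off when the offline computation is also limited.

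\appendices
\section{Useful Lemmas}
Relative entropy is jointly convex and jointly lower semicontinuous, and $D(P\|R)\ge E_P[f]-\log E_R[e^f]$ for bounded measurable $f$ \cite{dupuis}. We also use the following two standard results.

\begin{lemma}[\cite{fan}]\label{lem:fan}
Let $\mathcal U$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal V$ be convex. If $\Psi:\mathcal U\times\mathcal V\to\mathbb R$ is concave and upper semicontinuous in $u$ and convex in $v$, then $\max_u\inf_v\Psi=\inf_v\max_u\Psi$.
\end{lemma}

\begin{lemma}\label{lem:change}
Suppose $\frac1n\log(dP_n/dR_n)\to I<\infty$ in $P_n$-probability, and $P_n(\mathcal E_n)$ is bounded away from zero. Then $R_n(\mathcal E_n)\ge e^{-nI-o(n)}$.
\end{lemma}
\begin{proof}
For every $\epsilon>0$, $R_n(\mathcal E_n)\ge e^{-n(I+\epsilon)}(P_n(\mathcal E_n)-o(1))$.
\end{proof}

\section{Proof of Lemma \ref{lem:dual}}\label{app:dual}
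1) The function $I_l$ is convex and lower semicontinuous, and it vanishes exactly on $\cP_l$. It is finite because $(1-u)Q_l+uP\in\cP_l$ for small $u>0$. Lemma \ref{lem:fan} gives $C^*=\sup_{s\in[0,1]}C_s$, and the supremum is attained because $C_s$ is upper semicontinuous. The balls are disjoint, so $C^*>0=C_0=C_1$, and a maximizer lies in $(0,1)$.

Clearly $C_s/s\le D^*$. If $P^{(s)}$ attains $C_s$, then $I_0(P^{(s)})\le sD^*/(1-s)$. Every limit point of $P^{(s)}$ as $s\downarrow0$ thus lies in $\cP_0$. Hence $\liminf C_s/s\ge\liminf I_1(P^{(s)})\ge D^*$.

2) Let $P$ have finite support, and let $R$ attain $I_l(P)$. The mixture $(1-u)Q_l+uP$ is strictly feasible for small $u$. By the Lagrange multiplier theorem for convex programs \cite[Sec.~8.3]{luenberger}, there is $\lambda\ge0$ such that $R$ minimizes
\[
D(P\|R')+\tfrac\lambda2\|\mu_{R'}-\mu_{Q_l}\|^2
\]
over $R'\in\cP$, and $\lambda\|\mu_R-\mu_{Q_l}\|^2=\lambda\theta^2$. Differentiating along the segment from $R$ to the point mass at $x$ gives
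\[
F(x):=1+\lambda\langle k_x-\mu_R,\mu_R-\mu_{Q_l}\rangle\ge\frac{P(\{x\})}{R(\{x\})},
\]
where the right side is zero off the support of $P$. This function has the form \eqref{eq:F} with $t=\lambda\theta^2$, and $t\le1$ because $E_{Q_l}[F]\ge0$. Thus $F\in\cF_l$ and $E_P[\log F]\ge I_l(P)$.

By Jensen's inequality, each finitely supported $P$ therefore admits a pair in $\cF_0\times\cF_1$ with $E_P[F_0^{1-s}F_1^s]\ge e^{C_s}$. The expression \eqref{eq:F} is affine in $(t,tR)$ and continuous in $(t,R)$, so $\cF_l$ is convex and compact in the uniform norm. The geometric mean is concave and continuous. Lemma \ref{lem:fan} now gives one pair that works for all finitely supported $P$, which proves \eqref{eq:prod}. In particular, $F_0$ and $F_1$ are positive.

Since $(1-\theta/\Delta)Q_1+(\theta/\Delta)Q_0\in\cP_1$, we have $E_{Q_0}[F_1]\le\Delta/\theta\le e^\ell$. H\"older's inequality and \eqref{eq:prod} give $1\le(1-t_0)^{1-s}e^{s\ell}$, and so $t_0\le s\ell/(1-s)$. Finally, $E_P[\log F_0]\le\log E_P[F_0]\le0$ for $P\in\cP_0$. Taking logarithms in \eqref{eq:prod} yields $sE_P[\log F_1]\ge C_s$. \qed

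\section{Proof of Proposition \ref{prop:score}}\label{app:score}
Fix $x$ and omit it from the notation.

\textbf{Case 1: $L\sigma\ge1/2$.} Here $\eta=3\sigma$. Estimate $F_1$ by Lemma \ref{lem:est}, and form $U$ by Lemma \ref{lem:floor} with $v=\sigma^2$ and $\varphi=\sigma$. Define $Z$ by $e^{C_s+(1-s)Z}=U$. Then $\EE U\le F_1+3\sigma$. With $q=s/(1-s)\le1$, \eqref{eq:prod} and Jensen's inequality give
\[
\EE e^{C_s-sZ}=e^{C_s/(1-s)}\,\EE U^{-q}\le F_0\,\EE(F_1/U)^q\le F_0.
\]

\textbf{Case 2: $L\sigma<1/2$.} The map $z\mapsto e^{C_s+(1-s)z}-we^{C_s-sz}$ is an increasing bijection of $\mathbb R$. Let $z(y)$ be its inverse, and put
\[
u_0(y)=e^{C_s-sz(y)},\qquad u_1(y)=e^{C_s+(1-s)z(y)}=y+wu_0(y).
\]
Let $G=F_1-wF_0$. Then $u_1(G)-F_1=w(u_0(G)-F_0)$. These differences cannot both be positive, because $u_0^{1-s}u_1^s=e^{C_s}$ and \eqref{eq:prod} holds. Hence $u_l(G)\le F_l$ for $l=0,1$.

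Write $g=swu_0+(1-s)u_1$ and $p=swu_0/g$. Since $\max\{u_0,u_1\}\ge1$, we have $g\ge1/L$. Differentiation gives $z'=1/g$, $wu_0'=-p$ and $wu_0''=p(1-p)/g$. Therefore $u_0''\le-Lu_0'$, so $e^{Ly}u_0'(y)$ is nonincreasing. Integrating from $G$ to $G+h$ gives
\begin{equation}\label{eq:pratt}
u_0(G+h)\le u_0(G)+u_0'(G)\,\frac{1-e^{-Lh}}L\qquad\text{for all }h\in\mathbb R.
\end{equation}
This is the classical comparison with an exponential utility \cite{pratt}.

The signed measure representing $G$ has norm at most $(2+2wt_0)/\theta^2\le4/\theta^2$. Let $G+\xi$ be the estimate from Lemma \ref{lem:est}. Put $h=\xi+L\sigma^2$ and $Z=z(G+h)$. Since $L<1/(2\sigma)$, we have $\EE e^{-Lh}\le1$. As $u_0'<0$, \eqref{eq:pratt} gives $\EE u_0(G+h)\le u_0(G)\le F_0$. Consequently,
\[
\EE u_1(G+h)=G+L\sigma^2+w\,\EE u_0(G+h)\le u_1(G)+L\sigma^2\le F_1+\eta.
\]
This completes the proof. \qed

\section{Proofs of Theorems \ref{thm:bayesconv} and \ref{thm:npconv}}\label{app:conv}
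Here $K=1$ and $\delta\le1$. We take $c_1\le1/100$ and $\theta_0\le e^{-32}$ sufficiently small in terms of $\rho$. Implied constants depend only on $\rho$. Let
\[
N=128b,\qquad1\le a\le\min\Big\{\frac1\delta,\frac1{32}\log\frac1\theta\Big\},\qquad\epsilon=\frac{c_1a}{\theta^2N}=\frac{c_1a\delta}{128}\le c_1.
\]
We use $a=1$ for Theorem \ref{thm:bayesconv} and for part 1) of Theorem \ref{thm:npconv}, and the largest allowed $a$ for part 2).

Define two distributions on the letters $\mathcal A=\{\mathsf u,\mathsf v,\mathsf o,+,-\}$ by
\[
p_0(\mathsf u)=p_1(\mathsf v)=\frac12,\qquad p_0(\mathsf v)=p_1(\mathsf u)=\frac{e^{-8a}}2,\qquad p_0(\pm)=\frac{1\pm\epsilon}{8a},\qquad p_1(\pm)=\frac{1\mp\epsilon}8.
\]
The letter $\mathsf o$ receives the remaining mass, which lies in $[1/5,1/2]$. Let $f=\log(p_0/p_1)$. Then $f(\mathsf u)=8a$, $f(\mathsf v)=-8a$, and $f\le1$ on the other letters. Put
\[
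(g_0,g_1)=\begin{cases}(10e^{-f/2},\,10e^{f/2})&\text{in the Bayesian setting},\\(-f/a,\,2e^f)&\text{in the Neyman-Pearson setting}.\end{cases}
\]
In both cases, direct calculation gives
\begin{equation}\label{eq:g}
|g_l|\le W:=2e^{8a},\qquad|g_l(+)-g_l(-)|\le21\epsilon/a.
\end{equation}

Let $\X=(\mathcal A\times[N])\cup T_0\cup T_1$, where $T_0,T_1$ are disjoint sets of $m$ further symbols each. We call $j$ the \emph{index} of the symbol $(i,j)$. Let $Q_l$ be uniform on $T_l$, and let $P_l=p_l\times\mathrm{Unif}[N]$. Each symbol has a \emph{class} $\kappa(x)\in\{\mathsf u,\mathsf v,\mathsf o,*,T_0,T_1\}$, where the \emph{signs} $+$ and $-$ share the class $*$.

\textbf{Step 1: The kernel matrix.} We construct a symmetric matrix $k$ such that the functions $h_l(x)=\sum_yk(x,y)(P_l-Q_l)(y)$ satisfy
\begin{equation}\label{eq:target}
h_l(i,j)=\theta^2g_l(i),\qquad E_{P_l}[h_l]-E_{Q_l}[h_l]=\theta^2,\qquad l=0,1.
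\end{equation}

Let $\Sigma$ be the symmetric matrix on $\mathcal A$ with $\Sigma(\pm,\mathsf u)=\pm\tau_{\mathsf u}$, $\Sigma(\pm,\mathsf v)=\pm\tau_{\mathsf v}$, and zeros apart from these entries and their transposes. Extend it to $\X$ by $\widetilde\Sigma((i,j),(i',j'))=\Sigma(i,i')\mathbf1\{j=j'\}$, and by zero on pairs that meet $T_0\cup T_1$. For vectors $\beta_\kappa\in\mathbb R^6$, one for each class, define
\begin{equation}\label{eq:kernel}
k(x,y)=\tfrac12+\langle\beta_{\kappa(x)},\beta_{\kappa(y)}\rangle+\widetilde\Sigma(x,y)+\big(\tfrac12-\|\beta_{\kappa(x)}\|^2\big)\mathbf1\{x=y\}.
\end{equation}
Thus $k(x,x)=1$. Let $(\mathbf e_\kappa)$ be the standard basis of $\mathbb R^6$, and put $\beta=16W\theta\le32\theta^{3/4}$. With $\kappa$ ranging over the first four classes, set
\[
\beta_\kappa=\beta\,\mathbf e_\kappa,\qquad\beta_{T_l}=\sum_\kappa\big(\beta p_l(\kappa)-y_l(\kappa)\big)\mathbf e_\kappa+\zeta_l\,\mathbf e_{T_l}.
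\]
It remains to choose $\tau_{\mathsf u},\tau_{\mathsf v}$, $y_l\in\mathbb R^4$ and $\zeta_l\in\mathbb R$. Writing $\gamma_l=(\Sigma+(\frac12-\beta^2)I)p_l$, we have
\begin{align}
h_l(i,j)&=\beta y_l(\kappa(i))+\gamma_l(i)/N,\label{eq:h}\\
E_{P_l}[h_l]-E_{Q_l}[h_l]&=\zeta_l^2+\|y_l\|^2+\frac{\langle p_l,\gamma_l\rangle}N+\frac{\frac12-\|\beta_{T_l}\|^2}m.\label{eq:norm}
\end{align}

First impose $\gamma_l(+)-\gamma_l(-)=N\theta^2(g_l(+)-g_l(-))$ for $l=0,1$, that is,
\[
2p_l(\mathsf u)\tau_{\mathsf u}+2p_l(\mathsf v)\tau_{\mathsf v}=N\theta^2\big(g_l(+)-g_l(-)\big)-\big(\tfrac12-\beta^2\big)\big(p_l(+)-p_l(-)\big).
\]
This $2\times2$ system has diagonal entries $1$ and off-diagonal entries $e^{-8a}$. By \eqref{eq:g}, its right sides are at most $22c_1$ in absolute value. Hence $|\tau_{\mathsf u}|,|\tau_{\mathsf v}|\le23c_1$, and $|\gamma_l|\le1/2$.

Next put $y_l(\kappa(i))=(\theta^2g_l(i)-\gamma_l(i)/N)/\beta$. By the previous choice, both signs give the same value. Then \eqref{eq:h} gives the first identity in \eqref{eq:target}. Since $1/N\le\theta^2/128$, we have $|y_l(\kappa)|\le\theta/8$ and $\|y_l\|^2\le\theta^2/16$.

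Finally, for $\zeta_l\in[\theta/2,2\theta]$ we have $\|\beta_{T_l}\|\le2\beta$. As $m\ge2/\theta^2$, the last three terms of \eqref{eq:norm} then sum to at most $\theta^2/2$ in absolute value. By continuity, some $\zeta_l$ in this interval gives the second identity in \eqref{eq:target}.

\textbf{Step 2: Realization by the RBF kernel.} Put $\lambda_0=(\log2)^{2/\rho}$ and
\[
\psi(t)=\lambda_0-\big(-\log(\tfrac12+t)\big)^{2/\rho}.
\]
This function is smooth near zero, with $\psi(0)=0$ and $\psi'(0)>0$. Define $\Gamma(x,x)=\lambda_0$, and $\Gamma(x,y)=\psi(k(x,y)-\frac12)$ for $x\ne y$. If $\Gamma$ is positive definite, then $\Gamma/2$ is the Gram matrix of distinct points in $\mathbb R^{5N+2m}$. Their squared distances are $(-\log k(x,y))^{2/\rho}$, so their RBF kernel matrix is exactly $k$.

Let $M$ be the $6\times6$ Gram matrix of the vectors $\beta_\kappa$. The matrix with these vectors as rows is block lower triangular. Its diagonal blocks are $\beta I_4$ and $\mathrm{diag}(\zeta_0,\zeta_1)$, and its lower block is $\mathcal O(\beta)$. Its inverse therefore has norm $\mathcal O(1/\theta)$, and the smallest eigenvalue of $M$ is at least a constant times $\theta^2$. Applying $\psi$ entrywise gives
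\[
\psi(M)=\psi'(0)M+\mathcal O(\beta^4)=\psi'(0)M+\mathcal O(\theta^3),
\]
which is positive definite for small $\theta_0$. Now
\[
\Gamma=\big[\psi(M_{\kappa(x),\kappa(y)})\big]_{x,y}+\lambda_0I+\Gamma',
\]
where $\Gamma'$ is block diagonal, with blocks of size at most five and entries $\mathcal O(c_1+\beta^2)$. The first summand is positive semidefinite, and $\|\Gamma'\|<\lambda_0$ for small $c_1$ and $\theta_0$. Hence $\Gamma$ is positive definite.

\textbf{Step 3: The optimal exponents.} We now have $h_l=\mu_{P_l}-\mu_{Q_l}$, and $\|h_l\|=\theta$ by \eqref{eq:target}. In particular $P_l\in\cP_l$. For $R\in\cP_l$,
\begin{equation}\label{eq:support}
E_R[h_l]\le E_{Q_l}[h_l]+\theta^2=E_{P_l}[h_l].
\end{equation}
By \eqref{eq:kernel}, $h_l$ is constant on each $T_{l'}$. Its value there is
\begin{equation}\label{eq:train}
E_{Q_{l'}}[h_l]=E_{P_{l'}}[h_l]-\langle h_l,h_{l'}\rangle\ge\theta^2\big(E_{p_{l'}}[g_l]-1\big).
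\end{equation}

In the Bayesian setting, let $G_l=h_l/(10\theta^2)$ and $B=\sum_i\sqrt{p_0(i)p_1(i)}\in[1/5,1)$. On $\mathcal A\times[N]$ we have $G_0G_1=1$. On $T_l$, \eqref{eq:train} gives $G_l\ge B-\frac1{10}\ge\frac1{10}$ and $G_{1-l}\ge e^4/2-\frac1{10}>10$. So both functions are positive and $G_0G_1\ge1$ on $\X$. By \eqref{eq:support}, $I_l(P)\ge E_P[\log G_l]-\log B$ for every $P$. Adding these two inequalities gives
\begin{equation}\label{eq:Cstar}
C^*\ge-\log B.
\end{equation}

In the Neyman-Pearson setting, let $G_0=-ah_0/\theta^2$ and $G_1=h_1/(2\theta^2)$. On $\mathcal A\times[N]$ these equal $f$ and $e^f$. We have $E_{p_0}[f]\le4a+1$, $E_{p_1}[f]\le1-4a$ and $E_{p_0}[e^f]\ge e^{8a}/2$. Thus \eqref{eq:train} gives
\[
e^{G_0}\le e^{5a+1}\le\tfrac12(e^{8a}-1)\le G_1\ \text{ on }T_0,\qquad e^{G_0}\le e^{1-3a}\le\tfrac12\le G_1\ \text{ on }T_1.
\]
Hence $e^{G_0}\le G_1$ on $\X$. For $R_l\in\cP_l$, \eqref{eq:support} yields
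\[
D(R_0\|R_1)\ge E_{R_0}[G_0]-\log E_{R_1}[G_1]\ge E_{p_0}[f].
\]
Therefore $D^*=D(p_0\|p_1)$. In both settings the optimal exponent is positive, so the balls are disjoint and we have a valid instance.

\textbf{Step 4: Most signs stay hidden.} Let the samples have law $q\times\mathrm{Unif}[N]$ for a distribution $q$ on $\mathcal A$, and fix a test of budget $b$. We answer its requests through a simulator that knows the classes of all samples, and that learns the index and letter of a sample when it \emph{opens} it.

A request $k(x_i,x_i)$, or one involving a training point, is answered from the classes. For any other request, the simulator is told whether the two indices agree. If they differ, \eqref{eq:kernel} shows that the classes determine the answer. If they agree, it opens the samples involved and then answers. It also opens any sample that has taken part in $N/2$ requests.

The last rule opens at most $4bn/N=n/32$ samples. Consider a comparison involving an unopened sample. Condition on the history, the test's randomness, all letters and all other indices. The index of this sample is then uniform on $[N]$ with fewer than $N/2$ values excluded, so the indices agree with probability at most $2/N$. The number of such agreements is thus stochastically dominated by $\mathrm{Bin}(bn,2/N)$, whose mean is $n/64$. Each agreement opens at most two samples. Hence at most $n/8$ samples are opened with probability $1-o(1)$, uniformly over tests.

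Let $V$ be the number of opened samples of class $*$. We claim that
\begin{equation}\label{eq:V}
\Pr\nolimits_q\{V\le n/(8a)\}\to1
\end{equation}
if $a=1$, and also if the test is nonadaptive and $q=p_0$. The first case is immediate. In the second, the opened set depends only on the requests and the indices, so it is independent of the letters. Given this set, $V$ is binomial with success probability $p_0(*)=1/(4a)$, and \eqref{eq:V} follows.

\textbf{Step 5: Change of measure.} Write $\bar q$ for the law of the class under $q$, and $q^*$ for the law of the sign given the class $*$. The simulator uses a sign only after opening its sample. We may therefore generate the signs, in the order of opening, from an i.i.d.\ stream with law $q^*$ that is independent of the classes and indices.

Let $\mathcal E_l$ be the event that the test decides $H_{1-l}$ and $V\le n/(8a)$. It is determined by the $n$ classes, the first $\lfloor n/(8a)\rfloor$ signs of the stream, and independent randomness whose law does not depend on $q$. Suppose $\Pr_q(\mathcal E_l)$ is bounded away from zero. By Lemma \ref{lem:change}, the error probability under $P_l$ is at least $e^{-nJ_l-o(n)}$, where
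\begin{equation}\label{eq:J}
J_l=D(\bar q\|\bar p_l)+\frac{D(q^*\|p_l^*)}{8a}=D(q\|p_l)-\Big(q(*)-\frac1{8a}\Big)D(q^*\|p_l^*).
\end{equation}

For Theorem \ref{thm:npconv}, take $q=p_0$ and $l=1$. The level constraint and \eqref{eq:V} give $\Pr_q(\mathcal E_1)\ge1-\alpha-o(1)$. By Pinsker's inequality, $D(p_0^*\|p_1^*)\ge2\epsilon^2$. Hence
\[
J_1\le D^*-\frac{\epsilon^2}{4a}=D^*-\frac{c_1^2}{4\cdot128^2}\,a\delta^2.
\]
The two choices of $a$ give the two parts, since $\ell\le3\log(1/\theta)$.

For Theorem \ref{thm:bayesconv}, take $a=1$ and $q=\sqrt{p_0p_1}/B$. By symmetry, $D(q\|p_0)=D(q\|p_1)=-\log B$. Moreover, $q(*)\ge1/5$ and $D(q^*\|p_l^*)\ge\epsilon^2/2$. By \eqref{eq:Cstar} and \eqref{eq:J}, $J_l\le C^*-\epsilon^2/32$ for $l=0,1$. For each large $n$, one of $\mathcal E_0,\mathcal E_1$ has $q$-probability at least $1/3$. Hence $e_B(b)\le C^*-\epsilon^2/32$, and $\epsilon=c_1\delta/128$. \qed

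\section{Proof of Theorem \ref{thm:np}, Part 1)}\label{app:adaptive}
Fix $s\in(0,1)$, put $D'=C_s/s$, and let $F=F_1$ be given by Lemma \ref{lem:dual}. Thus $E_P[\log F]\ge D'$ on $\cP_0$, and $E_P[F]\le1$ on $\cP_1$. Let $r=\lfloor b/180\rfloor$ and $\sigma=2K/(\theta^2r)$. Since $K/\theta^2>2$, we have $r\ge b/360$, and so $\sigma\le720\delta\le1/4$.

A \emph{level-$j$ estimate} is an estimate of $F(x)$ from Lemma \ref{lem:est} with $2^jr$ in place of $r$. It costs at most $2^{j+1}r$ evaluations and has variance at most $v_j=4^{-j}\sigma^2$. All estimates use independent randomness.

\textbf{Step 1: The two scores.} Add $\sigma$ to a level-$0$ estimate, and apply Lemma \ref{lem:floor} with $v=\sigma^2$ and $\varphi=\sigma$. This gives a crude score $U'$ with
\begin{equation}\label{eq:crude}
\EE\log U'\ge\log(F+\sigma),\qquad\EE U'\le F+4\sigma.
\end{equation}

For the refined score, let $J$ be the least integer with $2^{-J}\le\sigma$. Compute estimates at levels $j=0,1,\dots,J-1$, stopping at the first one that is at least $2^{-j}$. Let $S$ be that level, or $S=J$ if there is none. Then take a fresh level-$S$ estimate, and form $U$ by Lemma \ref{lem:floor} with $v=v_S$. Use $\varphi=2^{-S-2}$ if $S<J$, and $\varphi=\sqrt{v_J}$ if $S=J$.

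Given $S=J$, the bias of $U$ is at most $3\sqrt{v_J}\le3\sigma^2$. Given $S=j<J$, it is at most $5\sigma^2$ if $F\ge2^{-j-1}$. If $F<2^{-j-1}$, it is at most $4\sigma^2+2^{-j-1}$, and Chebyshev's inequality gives $\Pr\{S=j\}\le4\sigma^2$. Summing over $j$, we obtain
\begin{equation}\label{eq:fine}
\EE\log U\ge\log F,\qquad\EE U\le F+9\sigma^2.
\end{equation}

\textbf{Step 2: The cost.} The refined score costs at most $6r2^S$ evaluations. Put $\chi=\min\{1/F,1/\sigma\}$. Let $j_0$ be the smaller of $J$ and the least $j\ge0$ with $2^{1-j}\le F$. Then $2^{j_0}\le1+4\chi$. At a level $j_0\le j<J$, the probability of not stopping is at most $\sigma^2\le1/16$. Hence $\EE2^S\le\frac87\,2^{j_0}$, and the expected cost is at most $7r(1+4\chi(x))$.

\textbf{Step 3: The test.} Compute $U'_1,\dots,U'_n$ with at most $2rn$ evaluations. Then compute $U_1,\dots,U_n$, abandoning this computation if it would exceed $178rn$ evaluations. The total is at most $bn$. Decide $H_0$ if
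\[
\sum_i\log U'_i\ge n(D'+4\sigma)-n^{2/3},
\]
or if the second computation finishes and $\sum_i\log U_i\ge nD'-n^{2/3}$. Otherwise decide $H_1$.

Let $P\in\cP_0$. The log-scores and the cost per sample are bounded independently of $P$ and $n$, so Hoeffding's inequality applies uniformly in $P$.

Suppose first that $E_P[\chi]\ge6$. Since $\log(1+\sigma/F)\ge(\log2)\sigma\chi$, \eqref{eq:crude} shows that $\log U'$ has mean at least $D'+4\sigma$. The first condition then holds with probability $1-o(1)$.

Suppose instead that $E_P[\chi]<6$. The mean cost of a refined score is then at most $175r$, and $\log U$ has mean at least $D'$ by \eqref{eq:fine}. The second condition holds with probability $1-o(1)$. Thus $P_F\le\alpha$ for all large $n$.

For $P\in\cP_1$, the means of $U'$ and $U$ are at most $1+4\sigma$ and $1+9\sigma^2$. Markov's inequality, applied to the scores as if no computation were abandoned, gives
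\[
P_M\le2\exp\big(-n(D'-9\sigma^2)+n^{2/3}\big).
\]
Hence $e_N(b)\ge C_s/s-9(720\delta)^2$. Letting $s\downarrow0$ completes the proof. \qed

\end{document}
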